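# PREST: PageRank-Weighted Edge Sampling for Training Unfolded Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a linear Unfolded Graph Neural Network is a least squares problem with design matrix $(I+\lambda\hat L)^{-1}X$. For a graph with $n$ nodes, $m$ edges and $d$ features, the HERTA algorithm of Yang, Yang, Hu and Dereziński (2024) solves it in time $\tilde O((m+nd)\log^2\frac1\epsilon+n_\lambda\lambda^2d+d^3)$. The effective dimension $n_\lambda$ is typically of order $n$, so this bound deteriorates quickly as the regularization parameter $\lambda$ grows. We present PREST, which solves the same problem in time $\tilde O((m+nd)\log\frac1\epsilon+\lambda d^2+d^\omega)$, where $\omega$ is the matrix multiplication exponent. The parameter $\lambda$ thus no longer multiplies the size of the graph. When $\lambda d^2$ exceeds the input size, the overhead is only the cube root of their ratio. The main tool is a bound on the electrical projection of an arbitrary graph in norms weighted by personalized PageRank. It lets us estimate a leverage score sample of the propagated features from $\tilde O(n+\lambda d)$ edges.

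## 1 Introduction

An Unfolded Graph Neural Network (GNN) computes its output by minimizing a graph-regularized energy (Yang et al., 2021). A parameter $\lambda$ sets the strength of the regularizer. Features are averaged along random walks of expected length $\lambda$, so modeling long-range interactions calls for large $\lambda$.

HERTA (Yang et al., 2024) trains the linear version of this model with a worst-case guarantee, and we know of no later improvement of its bound. It sparsifies the graph, propagates the features through the sparsifier, and builds a preconditioner from the result. Two issues separate its running time from the input size:

1. *Expensive preconditioning.* The sparsifier has $\tilde O(n_\lambda\lambda^2)$ edges, and each of the $d$ features passes through all of them. The nearly-linear guarantee therefore assumes $n_\lambda=O(n/\lambda^2)$. On unweighted graphs without isolated nodes, this forces $\lambda=O(1)$.
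2. *Expensive iterations.* Each training step solves linear systems to accuracy $\mathrm{poly}(\epsilon)$, which costs a second factor of $\log\frac1\epsilon$.

We propose PREST, which addresses both issues and leaves the model unchanged. A preconditioner needs the propagated features at only $\tilde O(d)$ sampled nodes. We therefore sample these nodes first, and then choose edges according to their influence on the sample, measured through personalized PageRank.

**Theorem 1.1** (Informal version of Theorem 5.1). *For every graph, every $\lambda>0$ and a constant number of classes, PREST trains the Unfolded GNN to relative error $\epsilon$ in time $\tilde O\big((m+nd)\log\frac1\epsilon+\lambda d^2+d^\omega\big)$.*

Since $\sqrt n\,d^2\le nd+d^3$, the running time is $\tilde O((m+nd)\log\frac1\epsilon+d^3)$ for **all $\lambda\le\sqrt n$**, with no assumption on the spectrum. The same holds for all $\lambda\le(m+nd)/d^2$. Our main contribution is the replacement of $n_\lambda\lambda^2d$ by $\lambda d^2$, typically a saving of a factor $\lambda n/d$. The improvements in the $\epsilon$ and $d^3$ terms use classical techniques.

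**Outline.** Section 2 reviews related work. Sections 3 and 4 fix the notation and the problem. Section 5 states the main result, the algorithm and the lemmas behind it, and Section 6 concludes. The appendices contain the proofs.

## 2 Related Work

**Unfolded Graph Neural Networks.** We study the linear TWIRLS model (Yang et al., 2021). Its propagation rule is the personalized PageRank rule of Gasteiger et al. (2019). Bojchevski et al. (2020) scale this rule up by truncating PageRank vectors, which changes the objective. We take from HERTA the formulation of the problem and the plan of preconditioning the exact objective.

**Sparsification and Laplacian Solvers.** Sampling edges by scores estimated through random projections is due to Spielman and Srivastava (2011). Li and Schild (2018) preserve the Laplacian pseudoinverse on a $d$-dimensional subspace to relative error $\beta$ with $\tilde O(d/\beta^2)$ edges. Our Hessian involves a *squared* inverse. Recovering it as a difference of two inverses calls for $\beta\approx1/\lambda$, hence $\lambda^2d$ edges. Cohen et al. (2014) resample a preconditioner at every step of Richardson iteration, and Weare and Webber (2023) randomly sparsify the iterates. We instead resample the graph that updates the residual.

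**Inequalities for Electrical Flows.** Schild et al. (2018) bound the norm of the entrywise absolute value of the electrical projection by $O(\log^2n)$, and Gurel-Gurevich et al. (2026) improve this to $2\ln n$. Lemma 5.1 is in the same spirit, but concerns weighted norms and has a separate proof. Its Hardy inequality follows the classical method of testing a positive superharmonic function; see Keller et al. (2018) for this circle of ideas on graphs. Our weight was suggested by the rescaling of a Markov chain by its stationary distribution in directed Laplacian solvers (Cohen et al., 2016).

**Matrix Sketching and Subsampling.** We use sketch-and-solve (Sarlós, 2006), sketch-and-precondition (Rokhlin and Tygert, 2008), and approximate matrix multiplication by row sampling (Drineas et al., 2006; Magen and Zouzias, 2011). Passing leverage score estimates along a chain of nearby matrices is an idea of Li et al. (2013) and Kapralov et al. (2014). Our outer loop is the iterative refinement scheme of Björck (1967).

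## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathcal F}$ for the Frobenius norm, and $\preceq$ for the Loewner order. Let $\|z\|_H=(z^\top Hz)^{1/2}$. The $e$-th row of a matrix $F$ is $F_e$. A *contraction* is a matrix of operator norm at most $1$.

Throughout, $h:=1+2\lambda$ and $n\ge2$. The notation $\tilde O$ hides polynomial factors in $\log(nh)$ only. *With high probability* (w.h.p.) means with probability at least $1-(nh)^{-a}$, where the constant $a$ may be chosen freely. We count exact arithmetic operations, including square roots. We fix any $\omega\in(2,3]$ such that $d\times d$ matrices can be multiplied in time $O(d^\omega)$. Inversion and Cholesky factorization then have the same cost (Demmel et al., 2007).

## 4 Problem Setting

Consider an undirected graph with $n$ nodes and $m$ edges, including a self-loop at each node. We allow edge weights in $[1,n^{O(1)}]$. Let $A$ be the adjacency matrix, $D=\mathrm{diag}(D_1,\dots,D_n)$ the degree matrix, $L=D-A$, and $\hat L=D^{-1/2}LD^{-1/2}$. Then $0\preceq\hat L\preceq2I$. Also $\hat L=\hat B^\top\hat B$, where $\hat B$ has one row for each non-loop edge $e=\{i,j\}$ and
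$$(\hat Bz)_e=\sqrt{A_{ij}}\,\big(z_i/\sqrt{D_i}-z_j/\sqrt{D_j}\big).$$

The features $X\in\mathbb R^{n\times d}$ have full column rank, and the labels are $Y\in\mathbb R^{n\times c}$. Given parameters $W\in\mathbb R^{d\times c}$, the model outputs the minimizer of $\frac\lambda2\mathrm{Tr}(Z^\top\hat LZ)+\frac12\|Z-XW\|_{\mathcal F}^2$. The training loss is therefore
$$\ell(W)=\tfrac12\big\|(I+\lambda\hat L)^{-1}XW-Y\big\|_{\mathcal F}^2,\qquad \ell^*=\min_W\ell(W).$$

For $0\le t\le\lambda$, let $H_t=I+t\hat L$, so that $I\preceq H_t\preceq hI$.

## 5 Algorithm and Analysis

**Theorem 5.1** (Main result). *Let $\lambda>0$, $\epsilon\in(0,\frac12]$ and $M:=(m+nd)\,c\log_2\frac1\epsilon$. With probability at least $1-\frac1n$, Algorithm 1 returns $\hat W$ with $\ell(\hat W)\le(1+\epsilon)\ell^*$ in time*
$$\tilde O\Big(M+M^{2/3}(\lambda d^2)^{1/3}+d^\omega\Big).$$
*In particular, the running time is $\tilde O(M+\lambda d^2+d^\omega)$.*

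We first compare this bound with that of HERTA. We then introduce our tools and assemble the algorithm.

### 5.1 Analysis of the HERTA Preconditioner

HERTA runs in time
$$\tilde O\big((m+nd)\,c\log^2\tfrac1\epsilon+n_\lambda\lambda^2d+d^3\big),\qquad n_\lambda=\mathrm{Tr}\big[\hat L(\hat L+\lambda^{-1}I)^{-1}\big].$$
Consider an unweighted graph in which $n'>0$ nodes have a neighbor other than themselves. Each such node has $\hat L_{ii}\ge\frac12$. For $\lambda\ge1$ this gives $n_\lambda\ge\frac13\mathrm{Tr}\hat L\ge n'/6$. Separating the cases $\lambda\le d$ and $\lambda>d$, we get $\lambda d^2=O(d^3+n_\lambda\lambda^2d)$. Hence the bound of Theorem 5.1 is never worse than that of HERTA, up to logarithmic factors.

Yang et al. (2024) describe the factor $\lambda^2$ as unavoidable. One power of $\lambda$ can in fact be saved by a sharper perturbation bound. If $H=H_\lambda$ and $(1-\beta)H\preceq\tilde H\preceq(1+\beta)H$, then
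$$\|\tilde H^{-1}x-H^{-1}x\|\le\|\tilde H^{-1}x-H^{-1}x\|_H\le\frac{\beta}{1-\beta}\|H^{-1}x\|_H\le\frac{\beta\sqrt h}{1-\beta}\|H^{-1}x\|.$$
So $\beta=\Theta(h^{-1/2})$ suffices, which leads to a cost of $\tilde O(n\lambda d)$. One can also skip sparsification and pay $\tilde O(md)$. Theorem 5.1 improves on both. For example, take $m=n^{3/2}$ and $d=\lambda=\sqrt n$, with $c$ and $\epsilon$ constant. The bound for HERTA is then $\tilde O(n^{5/2})$, these two alternatives give $\tilde O(n^2)$, and PREST gives $\tilde O(n^{3/2})$, the size of the input.

### 5.2 Key Techniques

**Linear Solvers.** A *solver for $H$ with error rate $\mu$* is a symmetric linear operator $\mathcal S$ such that $\|\mathcal Sx-H^{-1}x\|_H\le\mu\|H^{-1}x\|_H$ for all $x$. Nearly-linear time solvers exist for $H_t$ and for its sparsifiers (Lemma A.1).

**Two-Sided Sampling.** A vector of *scores* for a matrix $F$ is a positive vector $\tau(F)$ satisfying
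$$\tau(F)_e\ge\|F_e\|^2\ \text{ for all } e,\qquad \sum_e\tau(F)_e=O(1+\|F\|_{\mathcal F}^2).$$
For a contraction, the sum is $O(1+\mathrm{rank}\,F)$. Scores can be found from $\tilde O(1)$ approximate matrix-vector products, without forming $F$ (Lemma A.4).

Let $\zeta=C_0\ln(nh)$ for a large constant $C_0$. Given a positive vector $\pi$, put $p_e=\min\{1,\zeta\pi_e\}$. Then $\mathsf{Sample}(\pi)$ denotes a diagonal matrix $S$ with independent entries, where $S_{ee}=1/p_e$ with probability $p_e$ and $S_{ee}=0$ otherwise. If $F$ and $C$ are contractions and $\pi$ dominates both $\beta^{-2}\tau(F)$ and $\beta^{-2}\tau(C)$, then $\|F^\top(S-I)C\|\le\beta$ w.h.p. (Lemma A.3).

**A Damped Hessian.** For a parameter $\gamma\in[1/h,1]$, define
$$T_t=X^\top\big(H_t^{-2}+\gamma H_t^{-1}\big)X.$$
Since $H_\lambda^{-1}\preceq hH_\lambda^{-2}$, this matrix is related to the Hessian by
$$X^\top H_\lambda^{-2}X\preceq T_\lambda\preceq\rho\,X^\top H_\lambda^{-2}X,\qquad\rho:=1+\gamma h.\tag{1}$$
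The choice $\gamma=1/h$ gives $\rho=2$. A larger $\gamma$ gives a cheaper but weaker preconditioner.

### 5.3 PageRank-Weighted Sparsifier

Fix $t\in(0,\lambda]$ and abbreviate
$$H=H_t,\qquad Z=H^{-1}X,\qquad G=\begin{bmatrix}I\\ \sqrt t\,\hat B\end{bmatrix},\qquad R=D^{-1/2}H^{-1}D^{1/2}.$$
Then $H=G^\top G$, and $G$ has one row for each node and each non-loop edge. The matrix $R$ is the personalized PageRank matrix. It is nonnegative and its rows sum to $1$, because
$$R=\frac1{1+t}\sum_{k\ge0}\Big(\frac t{1+t}D^{-1}A\Big)^k.$$
Let $J$ be the matrix that extends a vector from the nodes to all rows of $G$ by averaging. That is, $(Jf)_i=f_i$ for a node $i$, and $(Jf)_e=(f_i+f_j)/2$ for an edge $e=\{i,j\}$.

**Definition 5.1** (PageRank-weighted energy). For a diagonal matrix $N$ with $0\preceq N\preceq nI$, let
$$u=R(I+N)\mathbf 1,\qquad\Omega=\mathrm{diag}(Ju),\qquad\|z\|_u=\|\Omega^{1/2}Gz\|.$$
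For an $n\times d$ matrix $F$ we likewise write $\|F\|_u=\|\Omega^{1/2}GF\|$. The operator norm on $(\mathbb R^n,\|\cdot\|_u)$ is denoted by $\|\cdot\|_{u\to u}$.

All entries of $u$ lie in $[1,n+1]$. Therefore
$$\|z\|\le\|z\|_H\le\|z\|_u\le\sqrt{n+1}\,\|z\|_H.\tag{2}$$
The next lemma is the core of the analysis. Although the weights may vary by a factor of $n+1$, it loses only a logarithm.

**Lemma 5.1** (Weighted inequalities). *Let $\Lambda=1+\ln(n+1)$. For every $N$ as in Definition 5.1 and all vectors $z,y$,*
$$\|N^{1/2}z\|\le\sqrt2\,\Lambda\|z\|_u,\qquad\|H^{-1}G^\top y\|_u\le6\Lambda\|\Omega^{1/2}y\|.$$
*Consequently, the following two matrices are contractions:*
$$\Pi:=\frac{\Omega^{1/2}GH^{-1}G^\top\Omega^{-1/2}}{6\Lambda},\qquad\Theta:=\frac{\Omega^{-1/2}GH^{-1}N^{1/2}}{9\Lambda^2}.$$

In the algorithm, $N$ is a reweighted sample of $\tilde O(d)$ nodes. Suppose that we evaluate $Hz$ using a sampled graph $G^\top SG$. After propagation, the error on the sampled nodes is
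$$N^{1/2}H^{-1}(G^\top SG-H)z=9\Lambda^2\,\Theta^\top(S-I)\,\Omega^{1/2}Gz.\tag{3}$$
The contraction $\Theta$ has rank $\tilde O(d)$. So the number of edges needed to control this error on a $d$-dimensional space of vectors $z$ scales with $d$ rather than $n$.

### 5.4 Main Algorithm

Each call to $\tau$ or $\mathsf{Sample}$ below uses fresh randomness. The matrices passed to $\tau$ are never formed explicitly.

> **Algorithm 1: PREST**
>
> **Input:** the graph, $X$, $Y$, $\lambda$, $\epsilon$.
>
> 1. Set $\gamma=\max\{1/h,\ (d^4/(hM^2))^{1/3}\}$ and $j^*=\lceil\log_2(2h)\rceil$. Draw a sketch $\Phi$ as in Lemma A.2.
> 2. Set $P=(1+\gamma)(\Phi X)^\top\Phi X$, and find a square matrix $U$ with $U^\top PU=\frac12I$.
> 3. For $j=1,\dots,j^*$: set $P=\mathsf{Update}(2^{j-j^*}\lambda,\,U)$, and recompute $U$ so that $U^\top PU=\frac12I$.
> 4. For each column $y$ of $Y$: compute $w_0=\arg\min_w\|\Phi(Xw-H_\lambda y)\|$. Starting from $\xi=(0,U^{-1}w_0)$, run $\lceil\log_2(5h\sqrt{\rho/\epsilon})\rceil$ steps of iteration (4) below. If the result is $(p,v)$, output $Uv$ as the corresponding column of $\hat W$.

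> **Algorithm 2: $\mathsf{Update}(t,U)$**
>
> Use the notation of Section 5.3. Set $\delta=10^{-4}$, $\eta=\delta\sqrt\gamma/\Lambda^2$ and $k^*=\lceil\log_2(3/\eta)\rceil$.
>
> 1. Draw $N=\mathsf{Sample}\big(\delta^{-2}\tau(ZU)+(JR)^\top\tau(\sqrt\gamma\,GZU)+\frac1n\mathbf 1\big)$. This determines $u,\Omega,\Pi,\Theta$.
> 2. Set $\pi=\mathbf 1_{\rm node}+(36\Lambda^2/\delta)^2\big(\tau(\Pi)+\tau(\Pi^\top)\big)$, where $\mathbf 1_{\rm node}$ is the indicator of the node rows of $G$.
> 3. Set $\tilde H=G^\top\mathsf{Sample}(\pi)\,G$. Build a solver $\mathcal S$ for $\tilde H$ with error rate $\delta/(2\sqrt{n+1})$.
> 4. Set $V_0=X$. For $k=0,\dots,k^*-1$:
>    - compute $Z_k=\mathcal SV_k$, and let $C_k$ denote $2^{k-2}\sqrt\gamma\,\Omega^{1/2}GZ_kU$;
>    - draw $S_k=\mathsf{Sample}\big(\pi+\eta^{-2}\tau(\Theta)+\eta^{-2}\tau(C_k)\big)$;
>    - compute $\tilde H_k=G^\top S_kG$ and $V_{k+1}=V_k-\tilde H_kZ_k$.
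> 5. Compute $\hat Z=\sum_kZ_k$, and let $\hat Q$ denote $N^{1/2}\hat Z$ stacked on top of $\sqrt\gamma\,G\hat Z$.
>
> **Output:** $P=\hat Q^\top\,\mathsf{Sample}\big(\delta^{-2}\tau(\tfrac12\hat QU)\big)\,\hat Q$.

**Constructing the Preconditioner.** The node sample has two jobs. It must be a subspace embedding for $Z$, and the weights it induces must not inflate the energy of $Z$. The term $(JR)^\top\tau$ in Step 1 ensures the second property.

**Lemma 5.2** (Node sample). *Suppose $U^\top T_tU\preceq I$. Then w.h.p. the matrix $N$ has $\tilde O(d)$ nonzero entries, $N\preceq nI$, and*
$$\|U^\top Z^\top(N-I)ZU\|\le\delta,\qquad\|ZU\|_u\le2\gamma^{-1/2}.$$

Step 4 is iterative refinement for $HZ=X$ with a sampled residual. Because $S_k$ is drawn after $Z_k$, each sampling error has conditional mean zero. Let $Q$ denote $N^{1/2}Z$ stacked on top of $\sqrt\gamma\,GZ$.

**Lemma 5.3** (Sampled refinement). *Suppose $U^\top T_tU\preceq I$. Then w.h.p. every $C_k$ is a contraction and $\|(\hat Q-Q)U\|\le82\delta$.*

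Doubling $t$ changes $T_t$ by a factor of at most $4$. Each preconditioner therefore supplies the scores needed for the next one.

**Lemma 5.4** (Preconditioner). *For any $\gamma\in[1/h,1]$, w.h.p. Steps 2 and 3 of Algorithm 1 take time $\tilde O(m+nd+d^2/\gamma+d^\omega)$ and end with*
$$\tfrac12T_\lambda\preceq P\preceq2T_\lambda,\qquad\text{and hence}\qquad\tfrac14I\preceq U^\top T_\lambda U\preceq I.$$

**Solving the Outer Problem.** For a column $y$ of $Y$, we use the iteration
$$\xi\leftarrow\xi+\mathcal M\left(\begin{bmatrix}H_\lambda y\\0\end{bmatrix}-\mathcal K\xi\right),\qquad\mathcal K=\begin{bmatrix}H_\lambda^2&XU\\(XU)^\top&0\end{bmatrix}.\tag{4}$$
Here $\mathcal M$ is an approximate inverse of $\mathcal K$, constructed in Appendix B.5. Multiplying by $\mathcal K$ requires no linear solve, so the residual is exact. The accuracy of $\mathcal M$ can therefore be independent of $\epsilon$.

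**Lemma 5.5** (Convergence). *Suppose $\frac14I\preceq U^\top T_\lambda U\preceq I$. Suppose also that $\Phi$ satisfies the conclusion of Lemma A.2 on the column span of $[X,\ H_\lambda y]$ for every column $y$ of $Y$. Then w.h.p. Step 4 of Algorithm 1 takes time $\tilde O(\sqrt\rho\,M+d^\omega)$ and returns $\hat W$ with $\ell(\hat W)\le(1+\epsilon)\ell^*$.*

Theorem 5.1 follows by balancing the costs in Lemmas 5.4 and 5.5; see Appendix B.6.

**Remark on the Remaining Dependence on $\lambda$.** We do not prove that the term $\lambda d^2$ is optimal. Appendix C shows, however, that constructing a preconditioner in time $\tilde O(m+nd+d^{O(1)})$ for all weighted graphs and all $\lambda$ would give a nearly-linear time algorithm for multiplying thin matrices.

## 6 Conclusions

We presented PREST, a training algorithm for linear Unfolded GNNs in which regularization adds at most $\tilde O(\lambda d^2)$ to the cost. It extends the nearly-linear time guarantee of HERTA to polynomially large $\lambda$, on every graph. The results are theoretical. We have not optimized constants or logarithmic factors, and we report no experiments.

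### 6.1 Future Directions

**Unweighted Graphs.** The reduction in Appendix C uses heavy self-loops. It remains open whether the polynomial dependence on $\lambda$ can be removed entirely for unweighted graphs.

**Finite Precision.** A floating point analysis of Algorithm 2 would be a first step toward a practical implementation.

## Appendix A. Introduction to the Mathematical Tools

### A.1 Linear Solvers

**Lemma A.1.** *Let $H'=I+D^{-1/2}L'D^{-1/2}$, where $L'$ is the Laplacian of a positively weighted graph with $m'$ edges, and let $\mu\in(0,\frac12]$. W.h.p., a solver $\mathcal S$ for $H'$ with error rate $\mu$ can be built, and applied to any vector, in time $\tilde O((n+m')\log\frac1\mu)$. It satisfies $\|\mathcal S-H'^{-1}\|\le\mu$.*

*Proof.* Join each node $i$ to a new ground node by an edge of weight $D_i$. Let $\mathcal L$ be the Laplacian of the resulting connected graph. Theorem 3.1 of Kyng and Sachdeva (2016) gives, w.h.p. and in expected time $\tilde O(n+m')$, a sparse Cholesky factorization of a matrix $\tilde{\mathcal L}$ with $\frac12\mathcal L\preceq\tilde{\mathcal L}\preceq\frac32\mathcal L$. Restarting slow runs makes the time bound hold w.h.p.

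With $E=[I,\ -\mathbf 1]^\top$ we have $(D+L')^{-1}=E^\top\mathcal L^+E$. So $\mathcal S_0=\frac12D^{1/2}E^\top\tilde{\mathcal L}^+ED^{1/2}$ satisfies $\frac13H'^{-1}\preceq\mathcal S_0\preceq H'^{-1}$. The symmetric operator $\sum_{j=0}^{k-1}(I-\mathcal S_0H')^j\mathcal S_0$ then has error rate $(2/3)^k$. The last claim follows from $H'\succeq I$. ∎

### A.2 Sketching and Subsampling

**Lemma A.2** (Tropp, 2011). *The subsampled randomized Hadamard transform $\Phi$ with $\tilde O(d)$ rows can be applied to a vector in $\mathbb R^n$ in time $\tilde O(n)$. For any fixed subspace of dimension at most $d+1$, w.h.p. $\frac12\|x\|^2\le\|\Phi x\|^2\le2\|x\|^2$ for all $x$ in the subspace.*

**Lemma A.3** (Two-sided sampling). *Let $F,C$ be contractions with $n^{O(1)}$ columns, divided into matching blocks of rows $F_e,C_e$. Let $\beta\in(0,1]$, and suppose $\pi_e\ge\beta^{-2}\max\{\|F_e\|_{\mathcal F}^2,\|C_e\|_{\mathcal F}^2\}$ for all $e$. Then w.h.p. $S=\mathsf{Sample}(\pi)$ has $\tilde O(1+\sum_e\pi_e)$ nonzero entries and*
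$$\Big\|\sum_e(S_{ee}-1)F_e^\top C_e\Big\|\le\beta.$$

*Proof.* The matrices $\Delta_e=(S_{ee}-1)F_e^\top C_e$ are independent and have mean zero. They vanish when $p_e=1$. For the other indices, $\|F_e\|^2/p_e$ and $\|C_e\|^2/p_e$ are at most $b:=\beta^2/\zeta$. Hence
$$\|\Delta_e\|\le b,\qquad\sum_e\mathbb E\Delta_e\Delta_e^\top\preceq bF^\top F\preceq bI,\qquad\sum_e\mathbb E\Delta_e^\top\Delta_e\preceq bC^\top C\preceq bI.$$
By the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6), the norm exceeds $\beta$ with probability at most
$$n^{O(1)}\exp\Big(-\frac{\beta^2/2}{b+b\beta/3}\Big)\le n^{O(1)}e^{-3\zeta/8}.$$
The number of nonzero entries is controlled by the scalar Chernoff bound. ∎

**Lemma A.4** (Scores). *Let $F$ have $r\le n^{O(1)}$ rows, and let $\|\tilde F-F\|\le r^{-1/2}$. Then w.h.p. scores for $F$ can be computed from $\tilde O(1)$ products of $\tilde F$ with a vector and $\tilde O(r)$ further operations.*

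*Proof.* Let $\Gamma$ have $k=O(\log(nh))$ columns and independent $\mathcal N(0,1/k)$ entries. By the Johnson–Lindenstrauss lemma, w.h.p. $\|(\tilde F\Gamma)_e\|^2$ is within a factor $2$ of $\|\tilde F_e\|^2$ for every $e$. Put $\tau_e=4\|(\tilde F\Gamma)_e\|^2+2/r$. Then $\|F_e\|^2\le2\|\tilde F_e\|^2+2/r\le\tau_e$, and $\sum_e\tau_e\le16\|F\|_{\mathcal F}^2+18$. ∎

## Appendix B. Proof of Theoretical Results

### B.1 Proof of Lemma 5.1

Products of vectors in this proof are entrywise. Write $\nu_i=N_{ii}$. For a non-loop edge $e=\{i,j\}$, put $\sigma_e=tA_{ij}$, $\nabla f=f_i-f_j$ and $\bar f=(f_i+f_j)/2$. We have the product rule $\nabla(fg)=\bar f\,\nabla g+\bar g\,\nabla f$.

The matrix $K=D+tL=D^{1/2}HD^{1/2}$ satisfies
$$g^\top Kf=\sum_iD_ig_if_i+\sum_e\sigma_e\nabla g\,\nabla f.$$
Since $R=K^{-1}D$, we have $Ku=D(\mathbf 1+\nu)$. So for every $g$,
$$\sum_iD_i(1+\nu_i)g_i=\sum_iD_iu_ig_i+\sum_e\sigma_e\nabla u\,\nabla g.\tag{5}$$
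Given $z$, let $f=D^{-1/2}z$ and define
$$\mathcal E_1=\sum_iD_iu_if_i^2,\qquad\mathcal E_2=\sum_e\sigma_e\bar u\,(\nabla f)^2,\qquad\mathcal J=\sum_e\sigma_e(\bar f)^2\frac{(\nabla u)^2}{\bar u}.$$
Then $\|z\|_u^2=\mathcal E_1+\mathcal E_2$ and $\|N^{1/2}z\|^2=\sum_iD_i\nu_if_i^2$.

**A Hardy Inequality.** Let $\phi_i=\Lambda-\ln u_i$, which lies in $[1,\Lambda]$. The logarithmic mean of two positive numbers is at most their arithmetic mean, so
$$\nabla u\,\nabla\phi=-(u_i-u_j)(\ln u_i-\ln u_j)\le-(\nabla u)^2/\bar u.$$
Apply (5) with $g=\phi f^2$. Here $\nabla g=\overline{f^2}\,\nabla\phi+2\bar\phi\,\bar f\,\nabla f$, and $\overline{f^2}\ge(\bar f)^2$. By Cauchy–Schwarz,
$$\|N^{1/2}z\|^2\le\sum_iD_i(1+\nu_i)\phi_if_i^2\le\Lambda\mathcal E_1-\mathcal J+2\Lambda\sqrt{\mathcal J\mathcal E_2}.$$
Since $2\Lambda\sqrt{\mathcal J\mathcal E_2}\le\frac12\mathcal J+2\Lambda^2\mathcal E_2$, we conclude that
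$$\|N^{1/2}z\|^2+\tfrac12\mathcal J\le2\Lambda^2\|z\|_u^2.\tag{6}$$
This proves the first inequality.

**The Weighted Projection.** Now let $z=H^{-1}G^\top y$. The product rule gives
$$(uz)^\top Hz=(uf)^\top Kf=\mathcal E_1+\mathcal E_2+\tfrac12\sum_e\sigma_e\nabla u\,\nabla(f^2).$$
By (5) with $g=f^2$, the last sum is at least $-\mathcal E_1$. Therefore
$$\tfrac12\|z\|_u^2\le(uz)^\top Hz=\big(G(uz)\big)^\top y\le\|\Omega^{-1/2}G(uz)\|\cdot\|\Omega^{1/2}y\|.\tag{7}$$
On node rows, $\Omega^{-1/2}G(uz)$ agrees with $\Omega^{1/2}Gz$. On an edge row, the two differ by $\sqrt{\sigma_e/\bar u}\;\bar f\,\nabla u$. By (6),
$$\|\Omega^{-1/2}G(uz)\|\le\|z\|_u+\sqrt{\mathcal J}\le(1+2\Lambda)\|z\|_u\le3\Lambda\|z\|_u.$$
Substituting this into (7) proves the second inequality, which says that $\|\Pi\|\le1$. Combining the two inequalities gives $\|\Theta^\top\|\le6\sqrt2/9<1$. ∎

### B.2 Proof of Lemma 5.2

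We have $T_t=Z^\top Z+\gamma Z^\top G^\top GZ$. So $ZU$ and $F:=\sqrt\gamma\,GZU$ are contractions of rank at most $d$, and their scores sum to $O(d)$. The matrix $JR$ is nonnegative with rows summing to $1$, so $(JR)^\top\tau(F)$ also sums to $O(d)$.

Lemma A.3, applied to two copies of $ZU$, gives the sparsity of $N$ and the first inequality. Every sampling probability is at least $1/n$, so $N\preceq nI$.

For the second inequality, define for each node $i$ the positive semidefinite matrix
$$\Sigma_i=\sum_e(JR)_{ei}\,F_e^\top F_e,$$
where $e$ ranges over all rows of $G$. Then
$$\sum_i\Sigma_i=F^\top F\preceq I,\qquad\mathrm{Tr}\,\Sigma_i\le\big((JR)^\top\tau(F)\big)_i.$$
Apply Lemma A.3 with $\beta=1$ and both $i$-th blocks equal to $\Sigma_i^{1/2}$. It gives $\|\sum_i(N_{ii}-1)\Sigma_i\|\le1$. By the definition of $\Omega$,
$$\gamma\|ZU\|_u^2=\|F^\top\Omega F\|=\Big\|\sum_i(1+N_{ii})\Sigma_i\Big\|\le3.\qquad∎$$

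### B.3 Proof of Lemma 5.3

Fix $N$ satisfying the conclusions of Lemma 5.2. Each use of Lemma A.3 below is conditional on all earlier random choices.

**The Sampled Graphs.** Let $S=\mathsf{Sample}(\pi')$ for any $\pi'\ge\pi$. Lemma A.3 with $F=\Pi^\top$ and $C=\Pi$ gives $\|\Pi(S-I)\Pi\|\le\delta/(36\Lambda^2)$. The matrix $6\Lambda\Pi$ fixes every vector of the form $\Omega^{1/2}Gz$, and $S$ commutes with $\Omega$. Thus
$$\Omega^{1/2}GH^{-1}(G^\top SG-H)z=36\Lambda^2\,\Pi(S-I)\Pi\,\Omega^{1/2}Gz.$$
It follows that w.h.p.
$$\|H^{-1}\tilde H-I\|_{u\to u}\le\delta,\qquad\|H^{-1}\tilde H_k-I\|_{u\to u}\le\delta\quad\text{for all }k.\tag{8}$$

A Neumann series gives $\|\tilde H^{-1}H-I\|_{u\to u}\le\delta/(1-\delta)$. Any operator norm bounds the spectral radius, so (8) also gives $(1-\delta)H\preceq\tilde H\preceq(1+\delta)H$. Combining this with (2) and the error rate of $\mathcal S$,
$$\|\mathcal S\tilde H-I\|_{u\to u}\le\sqrt{n+1}\cdot\sqrt{\frac{1+\delta}{1-\delta}}\cdot\frac\delta{2\sqrt{n+1}}\le\delta.$$
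Writing $\mathcal SH=(\mathcal S\tilde H)(\tilde H^{-1}H)$, we obtain
$$\|\mathcal SH\|_{u\to u}\le2,\qquad\|I-H^{-1}\tilde H_k\mathcal SH\|_{u\to u}\le\frac{(1+\delta)^2}{1-\delta}-1\le\frac12.$$

**Decay of the Iterates.** Let $E_k=H^{-1}V_k$. Then
$$E_0=Z,\qquad Z_k=\mathcal SHE_k,\qquad E_{k+1}=(I-H^{-1}\tilde H_k\mathcal SH)E_k.$$
By Lemma 5.2 and induction,
$$\|E_kU\|_u\le2^{1-k}\gamma^{-1/2},\qquad\|Z_kU\|_u\le2^{2-k}\gamma^{-1/2}.\tag{9}$$
The second bound says that $C_k$ is a contraction. Both $C_k$ and this bound depend only on choices made before $S_k$ is drawn. Lemma A.3 therefore gives $\|\Theta^\top(S_k-I)C_k\|\le\eta$. By (3),
$$\|N^{1/2}H^{-1}(\tilde H_k-H)Z_kU\|\le9\Lambda^2\cdot2^{2-k}\gamma^{-1/2}\eta=36\delta\cdot2^{-k}.\tag{10}$$

**The Total Error.** Since $V_{k^*}=X-\sum_k\tilde H_kZ_k$, we have the exact identity
$$Z-\hat Z=E_{k^*}+\sum_{k<k^*}H^{-1}(\tilde H_k-H)Z_k.$$
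By (9) and the choice of $k^*$, we have $\|E_{k^*}U\|_u\le2\delta/(3\Lambda^2)$. Lemma 5.1 and (10) now give
$$\|N^{1/2}(Z-\hat Z)U\|\le\delta+72\delta.$$
Similarly, (2), (8) and (9) give
$$\sqrt\gamma\,\|G(Z-\hat Z)U\|\le\sqrt\gamma\,\|(Z-\hat Z)U\|_u\le\delta+8\delta.$$
Adding the two bounds proves the lemma. ∎

### B.4 Proof of Lemma 5.4

**Correctness.** Let $t_0=0$ and $t_j=2^{j-j^*}\lambda$ for $j\ge1$. We show by induction that $\frac12T_{t_j}\preceq P\preceq2T_{t_j}$ after stage $j$. For $j=0$, this is Lemma A.2.

Let $j\ge1$ and $t=t_j$. Since $t_1\le\frac12$, we have $H_{t_{j-1}}\preceq H_t\preceq2H_{t_{j-1}}$ in all cases. These matrices commute, so $T_t\preceq T_{t_{j-1}}\preceq4T_t$. The matrix $U$ passed to $\mathsf{Update}$ therefore satisfies
$$\tfrac1{16}I\preceq U^\top T_tU\preceq I.$$

We bound three errors.

- Since $Q^\top Q-T_t=Z^\top(N-I)Z$, Lemma 5.2 gives $\|U^\top(Q^\top Q-T_t)U\|\le\delta$. In particular, $\|QU\|\le\sqrt{1+\delta}$.
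- Lemma 5.3 gives $\|U^\top(\hat Q^\top\hat Q-Q^\top Q)U\|\le82\delta(2\sqrt{1+\delta}+82\delta)\le165\delta$. It also shows that $\frac12\hat QU$ is a contraction.
- Lemma A.3 then gives $\|U^\top(P-\hat Q^\top\hat Q)U\|\le4\delta$.

The total is $170\delta<\frac1{32}$. As $U^\top T_tU\succeq\frac1{16}I$ and $U$ is invertible, we get $\frac12T_t\preceq P\preceq\frac32T_t$. This completes the induction.

**Computing the Scores.** Each matrix passed to $\tau$ is built from a constant number of factors of two kinds. All factors and scalar multipliers have norm $(nh)^{O(1)}$.

- The factors $G$, $G^\top$, $N^{1/2}$, $XU$, $Z_kU$ and $\hat ZU$ can be applied to a vector exactly in time $O(m+nd)$. For the last three, we apply $U$ first. Their norms are bounded using $\|XU\|\le h\|ZU\|\le h$, together with (2), (9) and $\gamma\ge1/h$.
- The factors $H^{-1}$ and $\Omega^{\pm1/2}$ can be approximated in operator norm to within any fixed inverse polynomial in $nh$, and applied in time $\tilde O(m)$. For $H^{-1}$, this is Lemma A.1. The degrees are polynomially bounded, so the same accuracy is available for $R$ and hence for $u$. Since all entries of $u$ are at least $1$, it is also available for $\Omega^{\pm1/2}$.

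Replacing the factors one at a time shows that a small enough inverse polynomial accuracy meets the hypothesis of Lemma A.4. Each call to $\tau$ thus costs $\tilde O(m+nd)$.

In the same way we compute the vector $(JR)^\top\tau$ in Step 1 to entrywise error $1/n$, and then add $1/n$ to each entry. The result is an overestimate with sum $O(d)$, which is all that Appendix B.2 uses. These approximations affect only the sampling probabilities. The analysis uses the exact $u$ and $\Omega$ throughout.

**Remaining Costs.** The contractions $\Pi$, $\Theta$ and $C_k$ have ranks at most $n$, $\tilde O(d)$ and $d$, respectively. Also $\eta^{-2}=\tilde O(1/\gamma)$. By Lemma A.3, $\tilde H$ has $\tilde O(n)$ nonzero entries, and each $\tilde H_k$ has $\tilde O(n+d/\gamma)$.

All node rows are kept with probability $1$, so Lemma A.1 applies to $\tilde H$. Computing $\mathcal SV_k$ therefore costs $\tilde O(nd)$. Computing $\tilde H_kZ_k$ costs $\tilde O(nd+d^2/\gamma)$.

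The output uses $\tilde O(d)$ rows of $\hat Q$, each obtained from at most two rows of $\hat Z$. Forming and factoring $P$ costs $\tilde O(d^\omega)$. The initial sketch costs $\tilde O(nd)$. Since $j^*$ and $k^*$ are $\tilde O(1)$, the lemma follows. ∎

### B.5 Proof of Lemma 5.5

Write $H=H_\lambda$, $\bar X=XU$ and $\bar T=\bar X^\top H^{-2}\bar X$. By (1),
$$\tfrac1{4\rho}I\preceq\bar T\preceq I.$$
Hence $\|\bar X\|\le h$ and $\|\mathcal K\|\le2h^2$. Also $\rho\le2h$. The solution of $\mathcal K(p,v)=(a,b)$ is
$$v=\bar T^{-1}(\bar X^\top H^{-2}a-b),\qquad p=H^{-2}(a-\bar Xv).\tag{11}$$

**The Approximate Inverse.** Let $\mathcal S$ now be a solver for $H$ with error rate $\mu=c_0h^{-8}$, where $c_0$ is a small absolute constant. Then $\|\mathcal S^2-H^{-2}\|\le3\mu$. The symmetric matrix $\tilde T=\bar X^\top\mathcal S^2\bar X$ satisfies $\|\tilde T-\bar T\|\le3\mu h^2$, so its spectrum lies in $[\frac1{8\rho},2]$.

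Chebyshev iteration provides a polynomial $q$ of degree $O(\sqrt\rho\log(\rho/\mu))$ with $|q(x)-1/x|\le\mu$ on this interval. Hence
$$\|q(\tilde T)-\bar T^{-1}\|\le\mu+8\rho\cdot4\rho\cdot3\mu h^2=O(\mu h^4).$$

Define $\mathcal M$ by (11), with $\mathcal S^2$ in place of $H^{-2}$ and $q(\tilde T)$ in place of $\bar T^{-1}$. When (11) is expanded, each term contains at most one factor $\bar T^{-1}$, two factors $H^{-2}$, and two factors $\bar X$ or $\bar X^\top$. So $\|\mathcal M-\mathcal K^{-1}\|=O(\mu h^6)$. For small enough $c_0$,
$$\|I-\mathcal M\mathcal K\|=O(\mu h^8)\le\tfrac12.$$
Thus each step of (4) at least halves the distance to $\xi^*=\mathcal K^{-1}(Hy,0)$. We apply $\bar X$ and $\tilde T$ factor by factor, so a step costs $\tilde O(\sqrt\rho\,(m+nd))$.

**Performing the Iterations.** Let $w^*$ minimize $\|H^{-1}Xw-y\|$, and put $r^*=y-H^{-1}Xw^*$. By (11), $\xi^*=(H^{-1}r^*,\,U^{-1}w^*)$. For every $w$, orthogonality gives
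$$\|H^{-1}Xw-y\|^2=\|r^*\|^2+\|U^{-1}(w-w^*)\|_{\bar T}^2.\tag{12}$$
By the assumption on $\Phi$ and the definition of $w_0$,
$$\|H^{-1}Xw_0-y\|\le\|Xw_0-Hy\|\le2\|Xw^*-Hy\|\le2h\|r^*\|.$$
So (12) gives $\|U^{-1}(w_0-w^*)\|\le4h\sqrt\rho\,\|r^*\|$. The initial point is therefore within distance $5h\sqrt\rho\,\|r^*\|$ of $\xi^*$.

After the prescribed number of steps, this distance is at most $\sqrt\epsilon\,\|r^*\|$. By (12) and $\bar T\preceq I$, the output has squared residual at most $(1+\epsilon)\|r^*\|^2$. This includes the case $r^*=0$. Summing over the columns gives $\ell(\hat W)\le(1+\epsilon)\ell^*$.

The initial points share the matrices $U^{-1}$ and $((\Phi X)^\top\Phi X)^{-1}$, so they cost $\tilde O((m+nd)c+d^\omega)$ in total. Each column takes $O(\log(h/\epsilon))$ steps, so the iterations cost $\tilde O(\sqrt\rho\,M)$. ∎

### B.6 Proof of Theorem 5.1

Since $M\ge nd\ge d^2$, the value of $\gamma$ in Algorithm 1 lies in $[1/h,1]$. In particular, $\rho\le2\gamma h$.

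We may assume $c\le n$, as Yang et al. (2024) do. Otherwise, we draw the same sketch with $\log c$ counted among the hidden logarithmic factors. The analysis involves $c+\tilde O(1)$ events, each holding w.h.p. By a union bound, all of them hold with probability at least $1-\frac1n$.

On this event, Lemmas 5.4 and 5.5 give $\ell(\hat W)\le(1+\epsilon)\ell^*$ in time
$$\tilde O\big(\sqrt{\gamma h}\,M+d^2/\gamma+d^\omega\big).$$
By the choice of $\gamma$,
$$\sqrt{\gamma h}\,M\le M+M^{2/3}(hd^2)^{1/3},\qquad d^2/\gamma\le M^{2/3}(hd^2)^{1/3}.$$
Finally, $hd^2\le M+2\lambda d^2$, which gives the first bound of the theorem. The second follows from $M^{2/3}(\lambda d^2)^{1/3}\le M+\lambda d^2$. ∎

## Appendix C. Further Discussions

We relate the dependence on $\lambda$ in Lemma 5.4 to matrix multiplication.

**Proposition C.1.** *Suppose that for every weighted instance one can compute, in time $\tilde O(m+nd+d^{O(1)})$, a matrix $P$ with*
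$$\tfrac14X^\top H_\lambda^{-2}X\preceq P\preceq4X^\top H_\lambda^{-2}X.$$
*Then for all $B,C\in\{0,1\}^{s\times k}$, the integer product $B^\top C$ can be computed in time $\tilde O(sk+k^{O(1)})$.*

*Proof.* We may assume that $C$ has full column rank, after appending an identity block to $C$ and a zero block to $B$. Set $\lambda=900(s+1)^2(k+1)^2$. Take the bipartite graph with biadjacency matrix $B$. Add self-loops so that the $s$ left nodes have degree $k+1$ and the $k$ right nodes have degree $\lambda(s+1)$.

Write $H=H_\lambda$ in block form. The block $H_{11}$ is diagonal, $H_{22}\preceq2I$, and $H_{21}=-\alpha B^\top$, where $\alpha=30\sqrt{(s+1)(k+1)}$. Let $X$ be block diagonal with blocks $H_{11}C$ and $\alpha I$. Then
$$H^{-1}X\begin{bmatrix}w\\w'\end{bmatrix}=\begin{bmatrix}Cw\\0\end{bmatrix}+\alpha H^{-1}\begin{bmatrix}0\\B^\top Cw+w'\end{bmatrix}.$$
Since $(H^{-1})_{22}\succeq H_{22}^{-1}\succeq\frac12I$, the last term has norm at least $\frac\alpha2\|B^\top Cw+w'\|$.

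For fixed $w$, the choice $w'=-P_{22}^{-1}P_{21}w$ minimizes $\|(w,w')\|_P$. Comparing it with the choice $-B^\top Cw$ shows that the left side above has norm at most $4\|Cw\|$. Hence $\frac\alpha2\|B^\top Cw+w'\|\le5\|Cw\|$, and so
$$\|B^\top C-P_{22}^{-1}P_{21}\|\le10\|C\|/\alpha\le\tfrac13.$$
Rounding the entries recovers $B^\top C$. The instance has $d=2k$ and $m+nd=O(sk+k^2)$. ∎

We know of no multiplication algorithm with this running time. The proposition concerns explicit preconditioners only, and it is not a lower bound for the training problem itself.
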